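# Non-local Optimization on Null Sets: Imposing Convexity in Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic relaxation replaces a function $f:\mathbb R^n\to\mathbb R$ by its average under a shifted and scaled probability measure. Müller and Glasmachers showed that measures with a smooth density can make a disturbed strongly convex function convex, and asked whether measures on Lebesgue null sets can do the same. We answer this question and determine how thin the measure can be. For their cosine disturbances, the least dimension of a smooth surface that suffices is $\ln n/\ln(3\sqrt3/2)+O(\ln\ln n)$. At the same dimension, a random polynomial surface almost surely removes all spurious critical points caused by any given bounded continuous disturbance, and makes the relaxation strongly convex on a large ball. Below it, a single bounded disturbance prevents convexity for all smooth surfaces. The main tool is a new smoothing estimate for averages over random surfaces of exponentially large codimension.

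**Keywords:** Global optimization · Stochastic relaxation · Evolution strategies · Fourier decay

## 1 Introduction

Let $P$ be a probability measure on $\mathbb R^n$ with finite moments of all orders. We call $P$ a *kernel*. The **stochastic relaxation** of $f:\mathbb R^n\to\mathbb R$ at scale $\sigma>0$ is

$$\theta\in\mathbb R^n\longmapsto \mathbb E_{\theta,\sigma}(f):=\int f(\theta+\sigma z)\,P(\mathrm dz).$$

Müller and Glasmachers [1] call $f$ *$P$-weakly convex* if this function is convex for all large $\sigma$. They obtain weak convexity for strongly convex functions with high-frequency disturbances when $P$ has a Schwartz density. The price is an integral over $n$ variables. They close by asking whether convexity survives when $P$ lives on a null set, where integration can be much cheaper.

In this paper, we show that it does. If samples are generated by a smooth map, the number of variables over which one has to integrate is

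$$\kappa\ln n+O(\ln\ln n),\qquad \kappa:=\frac1{\ln(3\sqrt3/2)}=1.047\ldots$$

For $n=10^9$, 44 variables suffice and 23 do not.

**Algorithms.** Kernels on null sets arise in two ways.

- Large-scale evolution strategies exploit low-dimensional subspaces [2] or perturb weight matrices by matrices of low rank [3]. We will see that, for low-rank Gaussian perturbations, the convexity guarantee for cosine disturbances fails at rank one and holds from rank two on.
- If $P$ is the image of the uniform measure on $[0,1]^k$ under a smooth map $\phi$, and $f$ is continuously differentiable, the gradient of the relaxation is $\int_{[0,1]^k}\nabla f(\theta+\sigma\phi(t))\,\mathrm dt$. Quadrature then takes place in dimension $k$ instead of $n$.

**Motivation and Related Work.** The convexity results of [1], like the earlier ones for Gaussian kernels [4, 5], move derivatives from $f$ to the density of $P$. A singular kernel has to produce these derivatives by cancellation. Rough random sets are known to do so [6, 7], but that mechanism relies on their roughness.

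For smooth surfaces, flatness limits Fourier decay; see Fraser [8] and Denson [9]. Our Theorem 4.2 is a Knapp-type argument of this familiar kind. The difficult direction is existence. Uniform decay is understood for quadratic manifolds [10], but these need dimension of order $\sqrt n$ even to span $\mathbb R^n$. For a general polynomial phase of degree $d$, the decay exponent is only $1/d$ [11]. We need an exponent close to $k/d$ in $k$ variables, simultaneously for all phases in a space whose dimension is exponential in $k$. We also need the estimate for arbitrary bounded functions in place of plane waves. To our knowledge, Theorem 5.4 and the resulting thresholds are new.

Several of our tools have a history. Lemma 5.1 is a nonconcentration inequality of the type studied by Gressman [12], which we prove using the classical Berzolari–Radon interpolation nodes. Our use of it resembles the determinant method of Bombieri and Pila [13]. The combination of Jacobian bounds with Bézout's theorem follows Christ [14], and the passage from moments to almost sure decay follows Kahane [6].

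**Outline.** Section 2 gives an example, the definitions, and the main theorem. In Section 3, we characterize the kernels that remove all cosine disturbances. Section 4 contains the lower bounds on the dimension. In Section 5, we prove the smoothing estimate, and in Section 6 we derive the matching upper bounds from it.

## 2 Relaxing on a Null Set

We begin with a singular relaxation that can be computed in closed form. We write $\widehat P(\xi)=\int e^{i\langle\xi,z\rangle}P(\mathrm dz)$.

**Example 2.1.** Identify $\mathbb R^n$ with the $q\times q$ matrices. Let $P$ be the law of $\ell^{-1/2}\sum_{i=1}^{\ell}u_iv_i^T$, where $u_i,v_i$ are independent standard normal vectors, as in [3]. This kernel has identity covariance and lives on a null set if $\ell<q$. Integrating first over the $u_i$ and then over the $v_i$ gives

$$\widehat P(\xi)=\det\big(I+\xi^T\xi/\ell\big)^{-\ell/2}\le\big(1+\|\xi\|^2/\ell\big)^{-\ell/2},\tag{1}$$

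with equality if $\xi$ has rank one. For the Rastrigin function $f(x)=\|x\|^2-\sum_ja_j\cos(\xi_jx_j)$ with $a_j,\xi_j>0$, we obtain

$$\mathbb E_{\theta,\sigma}(f)=n\sigma^2+\|\theta\|^2-\sum_ja_j\big(1+\sigma^2\xi_j^2/\ell\big)^{-\ell/2}\cos(\xi_j\theta_j).$$

For $\ell=2$, this is convex once $\sigma^2\ge\max_ja_j$, whatever the frequencies are. For $\ell=1$, the required scale grows without bound with the frequencies.

We consider two classes of functions. The first is the cosine class of [1]. The second assumes no Fourier structure.

**Definition 2.2 (Objectives).** Let $f=r+g$, where $r$ is $m$-strongly convex for some $m>0$. We call $f$

- a **cosine objective** if $r$ is polynomially bounded and $g(x)=\sum_{j\ge1}a_j\cos(\langle\xi_j,x\rangle+\psi_j)$ with $\sum_j|a_j|<\infty$ and $\inf_j\|\xi_j\|>0$, and
- a **boundedly disturbed objective** if $\nabla r$ is Lipschitz and $g$ is bounded and continuous.

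A kernel $P$ is **convexifying** if every cosine objective is $P$-weakly convex.

**Definition 2.3 (Dimension of a Kernel).** A kernel is **$k$-dimensional** if it is the image of some Borel probability measure $\nu$ on $\mathbb R^k$ under some $C^\infty$ map $\phi:\mathbb R^k\to\mathbb R^n$.

The **random kernel** $P_\phi$ of dimension $k$ and degree $d$ is obtained by taking $\nu$ uniform on $[0,1]^k$ and

$$\phi(t)=\sum_{|a|\le d}G_at^a,$$

where the $G_a\in\mathbb R^n$, indexed by multi-indices $a$, are independent standard normal vectors.

Every kernel carried by a $k$-dimensional smooth submanifold is $k$-dimensional in this sense. The following is our main result.

**Theorem 2.4 (Logarithmic Dimension).**

*(a) Let $d\ge2$ and $k=2d+2$, and suppose that*

$$2(n+1)k^2(k+1)^2\le\binom{3d+1}{d-1}.\tag{2}$$

*Then the random kernel $P_\phi$ has the following properties.*

- *Almost surely, it is convexifying.*
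- *For each boundedly disturbed objective, almost surely and for all large $\sigma$, the relaxation is continuously differentiable and has exactly one critical point in $\mathbb R^n$. This point is the global minimizer of the relaxation. It lies in the ball $\|\theta\|\le\sigma^k$, on which the relaxation is $m/2$-strongly convex with Lipschitz gradient.*

*(b) Let $k\ge1$, $D=\lfloor k/2\rfloor+1$ and $N=\binom{k+D-1}{k}$.*

- *If $n\ge N+2$, no $k$-dimensional kernel is convexifying.*
- *If $n>(6D^2+1)(N+6D)$, there is one boundedly disturbed objective whose relaxation is non-convex for every $k$-dimensional kernel $P$ and every $\sigma>0$. Convexity already fails on the ball $\|\theta\|\le2+C_P\sigma$, where $C_P$ depends only on $P$.*

*For both classes of objectives, the threshold dimension is therefore $\kappa\ln n+O(\ln\ln n)$.*

Throughout, $|Z|$ is the Lebesgue measure of a set $Z$, and $\mathbf E$ is the expectation over the coefficients of $\phi$. The *spectrum* of a bounded function is the support of its distributional Fourier transform. In any dimension, $\chi$ denotes a smooth radial function with values in $[0,1]$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. We let $\omega$ be the Schwartz function with $\widehat\omega=\chi$. Positive constants $c,C$ may change from line to line and may depend on all dimensions and exponents.

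## 3 Convexifying Kernels

For cosine objectives, a single number decides whether a kernel works.

**Theorem 3.1 (Criterion).** *A kernel $P$ is convexifying if and only if*

$$K(P):=\sup_\xi\|\xi\|^2|\widehat P(\xi)|<\infty.$$

*In that case, the relaxation of a cosine objective is strongly convex whenever $m\sigma^2>K(P)\sum_j|a_j|$.*

*Proof.* We have

$$\mathbb E_{\theta,\sigma}(g)=\sum_ja_j\operatorname{Re}\big(\widehat P(\sigma\xi_j)e^{i(\langle\xi_j,\theta\rangle+\psi_j)}\big).$$

The Hessian of the $j$-th term has norm at most $K(P)|a_j|/\sigma^2$. The relaxation of $r$ is an average of $m$-strongly convex functions, so it is $m$-strongly convex. This proves sufficiency.

If $K(P)=\infty$, choose frequencies with $1\le\|\xi_1\|<\|\xi_2\|<\cdots$ and

$$2^{-j}\|\xi_j\|^2|\widehat P(j\xi_j)|>4.$$

Let $f(x)=\|x\|^2+\sum_l2^{-l}\cos\langle\xi_l,x\rangle$, and suppose that its relaxation is convex at the scale $\sigma=j$. Its second difference with step $h$ is then non-negative:

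$$w(\theta):=2\|h\|^2-2\sum_l2^{-l}(1-\cos\langle\xi_l,h\rangle)\operatorname{Re}\big(\widehat P(j\xi_l)e^{i\langle\xi_l,\theta\rangle}\big)\ge0.$$

The mean of $w(\theta)e^{-i\langle\xi_j,\theta\rangle}$ over a cube is thus bounded in modulus by the mean of $w$. Letting the cube exhaust $\mathbb R^n$ gives

$$2^{-j}(1-\cos\langle\xi_j,h\rangle)\,|\widehat P(j\xi_j)|\le2\|h\|^2.$$

As $h\to0$ along $\xi_j$, this contradicts the choice of $\xi_j$. So the relaxation is non-convex at every integer scale. ∎

By (1), the low-rank kernel has $K=\infty$ for $\ell=1$ and $K\le2$ for $\ell\ge2$. The standard Gaussian has $K=2/e$. Together with classical constructions, the criterion also settles the question for general null sets.

**Corollary 3.2 (Dimension Four).** *A convexifying kernel on a Lebesgue null set exists if and only if $n\ge4$. For such $n$, the infimum of the Hausdorff dimensions of Borel sets carrying a convexifying kernel is $4$.*

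*Proof.* Let $K(P)<\infty$. If $n\le3$, then $\widehat P\in L^2$, so $P$ has a density. If $n\ge4$, the energy integral $\int|\widehat P(\xi)|^2\|\xi\|^{s-n}\mathrm d\xi$ is finite for $0<s<4$. Every set carrying $P$ therefore has dimension at least $4$ [15, Ch. 8 and 12].

For $4<s<n$, there are compact sets of dimension $s$ that carry, for every $s'<s$, a probability measure with Fourier decay $O(\|\xi\|^{-s'/2})$. These are the Salem sets of [6, Ch. 17–18], and they settle the case $n\ge5$.

For $n=4$, we use the theorem of Ivašev-Musatov [16]: there is a nonzero positive periodic measure $\mu$ on a closed null subset of $\mathbb R$ whose Fourier coefficients are $O(|l|^{-1/2})$. Expanding $\mu$ in its Fourier series shows that $\widehat{w\mu}(s)=O(|s|^{-1/2})$ for all $w\in C_c^\infty(\mathbb R)$. Choose $w\geq0$ supported in $(0,\infty)$ so that $w\mu$ is a probability measure. Let $P$ be rotation invariant, with radius distributed as $w\mu$. The uniform measure on the unit sphere of $\mathbb R^4$ has Fourier transform

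$$c\|\xi\|^{-3/2}\cos(\|\xi\|-3\pi/4)+O(\|\xi\|^{-5/2}).$$

Averaging over the radius gains a factor $\|\xi\|^{-1/2}$ in the main term, so $K(P)<\infty$. ∎

**Remark 3.3.** For cosine objectives there is an explicit kernel of logarithmic, though not optimal, dimension. Let $n=2^q$ and $Z=z_1\otimes\dots\otimes z_q$, with independent standard normal $z_i\in\mathbb R^2$. By the singular value decomposition and Jensen's inequality, the mean of $\|Az_i\|^{-2/3}$ is at most $C\|A\|_F^{-2/3}$ for every matrix $A$, with an absolute constant $C$. Integrate out $z_q$, use $e^{-s^2/2}\le s^{-2/3}$, and apply this bound $q-1$ times. This bounds the characteristic function of $Z$ by $C^q\|\xi\|^{-2/3}$. The sum of three independent copies of $Z$ is therefore convexifying. In polar coordinates it depends on $3\log_2n+3$ variables.

For bounded disturbances, we use the following necessary condition. If $\nabla r$ is $L$-Lipschitz and the relaxation of $r+g$ is convex on the unit ball around $\theta$, then

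$$\mathbb E_{\theta+h,\sigma}(g)+\mathbb E_{\theta-h,\sigma}(g)-2\,\mathbb E_{\theta,\sigma}(g)\ge-L\|h\|^2\qquad\text{for all }\|h\|\le1.\tag{3}$$

The next result explains the form of Theorem 2.4(a). Convexity has to be restricted to a ball, and the exceptional set of surfaces has to depend on $g$.

**Proposition 3.4.** *Let $P$ be a kernel without a Lebesgue density. There are bounded continuous functions $g_1$, independent of $P$, and $g_2$, depending on $P$, such that*

- *the relaxation of $\|x\|^2+g_1(x)$ is non-convex on $\mathbb R^n$ at every scale, and*
- *the relaxation of $\|x\|^2+g_2(x)$ is non-convex on the unit ball at every integer scale.*

*Proof.* Suppose that, for some $L$ and $\sigma$, (3) holds at $\theta=0$ for all $g$ in the unit ball of $C_0(\mathbb R^n)$. Applying this to $\pm g\in C_c^\infty$ and letting $h\to0$ shows that $(1-\Delta)P$ is a finite signed measure. Then $P$ is the convolution of this measure with the integrable Bessel kernel, and has a density. So no such $L$ and $\sigma$ exist.

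Take a dense sequence of compactly supported functions in the unit ball of $C_0$. Let $g_1$ be a sum of translates of these functions, placed at sufficiently rapidly growing distances. Every element of the unit ball is then a bounded pointwise limit of translates of $g_1$. Hence $g_1$ cannot satisfy (3) at all $\theta$.

For integer $\sigma$, consider the closed set of $g\in C_0$ that satisfy (3) at $0$ with $L=2$. It has empty interior, since an interior point could be chosen in $C_c^\infty$ and subtracted, contradicting the first paragraph. Baire's theorem gives $g_2$. ∎

## 4 Flatness in Low Dimension

A smooth map with few arguments has few Taylor coefficients of low order. In a large space, it must therefore be flat in several directions.

**Lemma 4.1 (Flat Point).** *Let $\phi$ and $\nu$ be as in Definition 2.3. There is $t_0$ with $\nu(B(t_0,\delta))\ge c\delta^k$ for all $\delta\le1$. If $n\ge\binom{k+D-1}{k}-1+j$ for integers $D,j\ge1$, there is also a $j\times n$ matrix $V$ with orthonormal rows such that*

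$$\|V(\phi(t)-\phi(t_0))\|\le C\|t-t_0\|^D\qquad\text{for }\|t-t_0\|\le1.$$

*Proof.* The first claim holds for $\nu$-almost every $t_0$ by the differentiation theorem for Radon measures [15, Theorem 2.12]. Choose the rows of $V$ orthogonal to the $\binom{k+D-1}{k}-1$ partial derivatives of $\phi$ at $t_0$ of orders $1,\dots,D-1$. ∎

**Theorem 4.2 (Limited Decay).** *Let $P$ be a $k$-dimensional kernel with $\widehat P(\xi)=O(\|\xi\|^{-\alpha})$, where $\alpha>0$. If $n\ge\binom{k+D-1}{k}+\lfloor\alpha\rfloor$, then $\alpha\le k/D$.*

*Proof.* Apply Lemma 4.1 with $j=\lfloor\alpha\rfloor+1$, and put $\varepsilon=\delta^D$. Then

$$\begin{aligned}
c\delta^k&\le\int e^{-\|V(z-\phi(t_0))\|^2/(2\varepsilon^2)}\,P(\mathrm dz)&&\text{(Lemma 4.1)}\\
&\le C\varepsilon^j\int_{\mathbb R^j}e^{-\varepsilon^2\|\zeta\|^2/2}\,|\widehat P(V^T\zeta)|\,\mathrm d\zeta&&\text{(Fourier inversion)}\\
&\le C\varepsilon^\alpha=C\delta^{\alpha D}.&&(\alpha<j)
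\end{aligned}$$

Let $\delta\to0$. ∎

The cosine objective obtained from Theorems 3.1 and 4.2 depends on the kernel. We now construct a disturbance that resists even kernels chosen with full knowledge of it. It contains thin plates in every orientation, and some translate of the flat piece of the surface fits into one of them.

**Theorem 4.3 (Universal Disturbance).** *Let $D=\lfloor k/2\rfloor+1$, $N=\binom{k+D-1}{k}$ and $n>(6D^2+1)(N+6D)$. There is a bounded continuous $g$ with the following property. For every $k$-dimensional kernel $P$, every $\sigma>0$ and every $L$, inequality (3) fails at some $\theta$ with $\|\theta\|\le1+C_P\sigma$.*

*Proof.* Put $j=6D$, $n'=N+j$ and $n''=n-n'$, so that $n''>Djn'$. Write $x=(x',x'')\in\mathbb R^{n'}\times\mathbb R^{n''}$.

*One scale.* Let $\mathcal V_\delta$ be a $\delta^D$-net, in operator norm, of the $j\times n'$ matrices with orthonormal rows. We can choose it with $O(\delta^{-Djn'})$ elements. For small $\delta$, the unit ball of $\mathbb R^{n''}$ therefore contains $5\delta$-separated points $y_V$ indexed by $V\in\mathcal V_\delta$. Define

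$$u_\delta(x):=\sum_{V\in\mathcal V_\delta}\chi\Big(\frac{x''-y_V}{\delta}\Big)\,\chi\Big(\frac{Vx'}{\delta^D}\Big).$$

This function is smooth with bounded Hessian. For each $x''$, at most one term is nonzero, so $0\le u_\delta\le1$.

Let $A_\rho u(x)$ be the mean of $u(x'+h,x'')$ for $h$ uniform in the ball of radius $\rho$ in $\mathbb R^{n'}$. The vector $Vh$ has a density bounded by $C\rho^{-j}$. Hence

$$0\le A_\rho u_\delta\le C(\delta^D/\rho)^j.\tag{4}$$

Now fix a kernel and a scale $\sigma$. Apply Lemma 4.1 to the first $n'$ coordinates of $\phi$, and let $V\in\mathcal V_\delta$ be within $\delta^D$ of the resulting matrix. Put $\theta_\delta=(0,y_V)-\sigma\phi(t_0)$. If $\|t-t_0\|\le c\delta$ with $c$ small, then $x=\theta_\delta+\sigma\phi(t)$ satisfies $\|x''-y_V\|\le\delta$ and $\|Vx'\|\le\delta^D$. Since $k\le2D-1$,

$$\mathbb E_{\theta_\delta,\sigma}(u_\delta)\ge c\delta^k\ge c\delta^{2D-1}.\tag{5}$$

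Here $c$ depends on the kernel and on $\sigma$, but not on $\delta$.

*All scales.* Choose small numbers $\delta_1>\delta_2>\cdots$ recursively so that

$$2^{-l}\delta_l^{-1/3}\ge l(1+B_l),$$

where $B_l$ bounds the Hessians of $u_{\delta_1},\dots,u_{\delta_{l-1}}$. Set $g=\sum_l2^{-l}u_{\delta_l}$. This function does not depend on the kernel.

Let $\rho=\delta_l^{D-1/3}$. The terms with index below $l$ contribute at least $-B_l\rho^2$ to $g-A_\rho g$. For $i\ge l$, we have $u_{\delta_i}\ge0$, and (4) gives $A_\rho u_{\delta_i}\le C\delta_l^{2D}\le C\rho^2$. Together with (5),

$$\rho^{-2}\,\mathbb E_{\theta_{\delta_l},\sigma}(g-A_\rho g)\ge c\,2^{-l}\delta_l^{-1/3}-C-B_l\xrightarrow{\ l\to\infty\ }\infty.$$

Averaging (3) over $h$ would bound the left side by $L/2$. Finally, $\|\theta_\delta\|\le1+\sigma\|\phi(t_0)\|$. ∎

**Remark 4.4.** The function $g*\omega$ has bounded Hessian. Theorem 4.3 therefore also holds for $g-g*\omega$, which has the spectral gap assumed in [1].

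## 5 Smoothing by Random Surfaces

In this section, we show that averaging over the random surface gains almost $k/d$ derivatives. We expand the $p$-th moment of the average as an integral over $p$ points of the cube. A configuration of points contributes only if their vectors of monomials nearly satisfy a linear relation. Three lemmas show that such configurations are rare.

Let $\Phi_D(t)=(t^a)_{|a|\le D}$ be the vector of monomials of degree at most $D$ in $t\in\mathbb R^k$.

**Lemma 5.1 (Interpolation).** *Let $k\ge1$, $D\ge0$, $\eta>0$, and*

$$M=\binom{k+D}{k},\qquad\Lambda=\sum_{|a|\le D}a_1=\frac{DM}{k+1}.$$

*There is $c>0$ such that every Borel set $Z\subseteq[0,1]^k$ of positive measure contains points $t^1,\dots,t^M$ with*

$$\big|\det\big(\Phi_D(t^1),\dots,\Phi_D(t^M)\big)\big|\ge c|Z|^{(1+\eta)\Lambda}.$$

*Proof.* By greedy selection, a set $T\subseteq[0,1]$ of positive measure contains $D+1$ points at mutual distance at least $|T|/(2D+2)$. For $k=1$, the claim follows from Vandermonde's formula. We continue by induction on $k$.

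Let $Z_\tau\subseteq[0,1]^{k-1}$ be the slice of $Z$ at $t_k=\tau$. Put $T_\beta=\{\tau:|Z_\tau|\ge\beta\}$ and $\gamma=\sup_{0<\beta\le1}\beta|T_\beta|$. Since $|T_\beta|\le\min(1,\gamma/\beta)$,

$$|Z|=\int_0^1|T_\beta|\,\mathrm d\beta\le\int_0^1(\gamma/\beta)^{1/(1+\eta)}\,\mathrm d\beta=C\gamma^{1/(1+\eta)}.$$

So we can fix $\beta$ with $\beta|T_\beta|\ge c|Z|^{1+\eta}$. Choose $\tau_0,\dots,\tau_D\in T_\beta$ at mutual distance at least $c|T_\beta|$.

Let $M_j$ and $\Lambda_j$ be the values of $M$ and $\Lambda$ for $k-1$ variables and degree $D-j$. By induction, $Z_{\tau_j}$ contains $M_j$ points whose determinant for that degree has modulus $\Delta_j\ge c\beta^{(1+\eta)\Lambda_j}$. Together, these are $M$ points of $Z$.

Replace each monomial $t_1^{a_1}\cdots t_{k-1}^{a_{k-1}}t_k^j$ by $t_1^{a_1}\cdots t_{k-1}^{a_{k-1}}\prod_{i<j}(t_k-\tau_i)$. This change of basis has determinant $1$ and makes the matrix block triangular. The determinant thus has modulus

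$$\prod_{j=0}^D\Big(\Delta_j\prod_{i<j}|\tau_j-\tau_i|^{M_j}\Big).$$

We have $\sum_j\Lambda_j=\sum_{|a|\le D}a_1=\Lambda$ and $\sum_jjM_j=\sum_{|a|\le D}a_k=\Lambda$. So the product is at least

$$c\beta^{(1+\eta)\Lambda}|T_\beta|^\Lambda\ge c|Z|^{(1+\eta)^2\Lambda}.$$

As $\eta$ is arbitrary, the claim follows. ∎

For the rest of the section, let $k,d\ge2$, and let $p\ge2$ be an even integer with

$$k(k+1)^2p\le M:=\binom{k+d-1}{k}.\tag{6}$$

Write $Q=[0,1]^k$, $\Phi=\Phi_{d-1}$ and $\Psi=\Phi_d$. For $\mathbf t=(t^1,\dots,t^p)\in Q^p$, let $J(\mathbf t)$ be the $kp$-dimensional volume of the parallelepiped spanned by the vectors $\partial_l\Psi(t^i)$, where $l\le k$ and $i\le p$.

**Lemma 5.2 (Independent Tangents).** *For $0<\gamma<1/(d-1)$, we have $\int_{Q^p}J^{-\gamma}\,\mathrm d\mathbf t<\infty$.*

*Proof.* *Distance to a subspace.* Let $W\subseteq\mathbb R^M$ be a subspace with $\dim W\le M/(k+1)$. For $\rho\le1$, let

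$$Z=\{t\in Q:\operatorname{dist}(\Phi(t),W)\le\rho\}.$$

Form a matrix from the values of $\Phi$ at any $M$ points of $Z$, and write it in an orthonormal basis adapted to $W$. All entries are bounded, and those in at least $kM/(k+1)$ rows have modulus at most $\rho$. Comparing its determinant with Lemma 5.1 for $D=d-1$ gives

$$|Z|^{(1+\eta)(d-1)M/(k+1)}\le C\rho^{kM/(k+1)}.$$

Thus $|Z|\le C\rho^b$ for every $b<k/(d-1)$. Taking $b>k\gamma$, we obtain, uniformly in $W$,

$$\int_Q\operatorname{dist}(\Phi(t),W)^{-k\gamma}\,\mathrm dt\le C.\tag{7}$$

*From points to tangents.* There are coordinate projections $S_0,\dots,S_k$ with $S_0\Psi(t)=\Phi(t)$ and $S_l\Psi(t)=t_l\Phi(t)$ for $l\geq1$. For $v\in\mathbb R^k$, the product rule yields

$$(S_l-t_lS_0)\,\partial_v\Psi(t)=v_l\,\Phi(t).$$

Let $U$ be any subspace, and put $W=S_0U+\dots+S_kU$. The operator $S_l-t_lS_0$ has norm at most $2$ and maps $U$ into $W$. Therefore

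$$\operatorname{dist}(\partial_v\Psi(t),U)\ge\tfrac12|v_l|\operatorname{dist}(\Phi(t),W).\tag{8}$$

*Adding one point at a time.* Let $U_i$ be the span of the first partial derivatives of $\Psi$ at $t^1,\dots,t^{i-1}$, and let $W_i$ be the associated subspace. By (6),

$$\dim W_i\le(k+1)kp\le M/(k+1).$$

Put $\rho_i=\operatorname{dist}(\Phi(t^i),W_i)$. Apply (8) to all $v$ with $v_l=1$. It shows that $\partial_l\Psi(t^i)$ has distance at least $\rho_i/2$ from the span of $U_i$ and the other partial derivatives at $t^i$. Gram–Schmidt orthogonalization now gives

$$J(\mathbf t)\ge\prod_{i=1}^p(\rho_i/2)^k.$$

The space $W_i$ depends only on $t^1,\dots,t^{i-1}$. We can therefore integrate $\prod_i\rho_i^{-k\gamma}$ over $t^p,t^{p-1},\dots,t^1$ in this order, using (7) each time. ∎

Fix $c_0\in(0,1)$, and call $\beta\in\mathbb R^p$ *admissible* if $c_0\le|\beta_i|\le2$ for all $i$. Put $F_\beta(\mathbf t)=\sum_i\beta_i\Psi(t^i)$ and

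$$R_\varepsilon:=\{\mathbf t\in Q^p:\|F_\beta(\mathbf t)\|\le\varepsilon\text{ for some admissible }\beta\}.$$

**Lemma 5.3 (Resonances).** *For $0<\alpha<(k-1)/d$ and $0<\varepsilon\le1$, we have $|R_\varepsilon|\le C\varepsilon^{\alpha p}$.*

*Proof.* Fix an admissible $\beta$. For a set $I$ of $kp$ coordinates, let $F_{\beta,I}:\mathbb R^{kp}\to\mathbb R^{kp}$ consist of those coordinates of $F_\beta$. The derivative of $F_\beta$ has the columns $\beta_i\partial_l\Psi(t^i)$. The Cauchy–Binet formula thus gives

$$J\le C\sum_I|\det F'_{\beta,I}|.$$

By Bézout's theorem, $F_{\beta,I}$ takes each value at no more than $d^{kp}$ points with nonzero Jacobian. By the area formula, the integral of $J$ over $\{\|F_\beta\|\le C\varepsilon\}$ is therefore $O(\varepsilon^{kp})$, uniformly in $\beta$.

An $\varepsilon$-net of the admissible vectors shows that $O(\varepsilon^{-p})$ such sets cover $R_\varepsilon$. Hence $\int_{R_\varepsilon}J\le C\varepsilon^{(k-1)p}$. Let $s=\alpha/(k-1)$. Then $s<1/d$, so $s/(1-s)<1/(d-1)$, and

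$$\begin{aligned}
|R_\varepsilon|&\le\Big(\int_{R_\varepsilon}J\Big)^s\Big(\int_{Q^p}J^{-s/(1-s)}\Big)^{1-s}&&\text{(Hölder's inequality)}\\
&\le C\varepsilon^{\alpha p}.&&\text{(Lemma 5.2)}
\end{aligned}$$

∎

To handle the remaining configurations, we use the filtering principle of [1]: a smooth density nearly annihilates a function with a spectral gap. The kernel $P_\phi$ need not have a density, but the coefficients of $\phi$ do, so we apply the principle to them.

**Theorem 5.4 (Filtering).** *Assume (6), and let $0<\alpha<(k-1)/d$. For all $\lambda\ge1$ and every bounded continuous $u:\mathbb R^n\to\mathbb C$ with spectrum in $\{\lambda/2\le\|\xi\|\le2\lambda\}$,*

$$\mathbf E\,\Big|\int u\,\mathrm dP_\phi\Big|^p\le C\lambda^{-\alpha p}\|u\|_\infty^p.$$

*Proof.* Let $\|u\|_\infty=1$. Write $\phi=G\Psi$, where $G$ is a matrix with independent standard normal entries. The left side equals $\int_{Q^p}\mathbf E\,\Pi_{\mathbf t}(G)\,\mathrm d\mathbf t$, where

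$$\Pi_{\mathbf t}(G):=\prod_{i\le p/2}u\big(G\Psi(t^i)\big)\prod_{i>p/2}\overline{u\big(G\Psi(t^i)\big)}.$$

As a function of $G$, this product is bounded by $1$. Its spectrum lies in the sum of the spectra of its factors, and hence in the compact set of matrices

$$\Xi=\sum_{i=1}^p\xi_i\,\Psi(t^i)^T,\qquad\lambda/2\le\|\xi_i\|\le2\lambda.$$

Choose $c_0=c_0(n,p)$ so small that for any $\xi_1,\dots,\xi_p$ there is a unit vector $v$ with $|\langle v,\xi_i\rangle|\ge2c_0\|\xi_i\|$ for all $i$. Such a constant exists by a union bound for a random $v$. The vector with entries $\beta_i=\langle v,\xi_i\rangle/\lambda$ is then admissible. For $\mathbf t\notin R_\varepsilon$, it follows that

$$\|\Xi\|_F\ge\|\Xi^Tv\|=\lambda\|F_\beta(\mathbf t)\|>\lambda\varepsilon.$$

Take $\varepsilon=\lambda^{\eta-1}$ with $0<\eta<1$. Let $\varphi$ be the Gaussian density of $G$, and define $\varphi_\lambda$ by $\widehat{\varphi_\lambda}=\widehat\varphi\cdot\chi(2\lambda^{-\eta}\,\cdot)$. For $\mathbf t\notin R_\varepsilon$, the spectra of $\Pi_{\mathbf t}$ and $\varphi_\lambda$ are disjoint, so $\int\Pi_{\mathbf t}\varphi_\lambda=0$. Every Schwartz seminorm of $\widehat\varphi-\widehat{\varphi_\lambda}$ decays faster than any power of $\lambda$. Consequently,

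$$|\mathbf E\,\Pi_{\mathbf t}(G)|\le\|\varphi-\varphi_\lambda\|_{L^1}\le C\lambda^{-\alpha p}\qquad\text{for }\mathbf t\notin R_\varepsilon.$$

Choose $\eta$ so small that $\alpha/(1-\eta)<(k-1)/d$. By Lemma 5.3 with this exponent, the set $R_\varepsilon$ contributes at most $|R_\varepsilon|\le C\lambda^{-\alpha p}$. ∎

## 6 Convexity in Logarithmic Dimension

Passing from a $p$-th moment to a supremum over $\mathbb R^n$ costs $O(n/p)$ derivatives. Condition (6) allows $p$ to be exponentially large in $k$, so this cost is negligible even when $k$ is logarithmic in $n$.

**Theorem 6.1 (Uniform Decay).** *Assume (6), and let $0<\gamma<(k-1)/d-n/p$. Almost surely, $\widehat P_\phi(\xi)=O(\|\xi\|^{-\gamma})$.*

*Proof.* Let $w(\xi)=(1+\|\xi\|)^\gamma$. Apply Theorem 5.4 to plane waves, with $\gamma+n/p<\alpha<(k-1)/d$. This gives

$$\mathbf E\int|w\widehat P_\phi|^p\,\mathrm d\xi<\infty,$$

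so $w\widehat P_\phi\in L^p$ almost surely. As $P_\phi$ has compact support, $\widehat P_\phi=\widehat P_\phi*\vartheta$ for some Schwartz function $\vartheta$. Since $w(\xi+\zeta)\le w(\xi)w(\zeta)$, Hölder's inequality yields

$$\|w\widehat P_\phi\|_\infty\le\|w\widehat P_\phi\|_p\,\|w\vartheta\|_{p/(p-1)}<\infty.\qquad∎$$

This determines the threshold for every rate of Fourier decay.

**Corollary 6.2.** *Fix $\alpha>0$, and let $H(x)=(1+x)\ln(1+x)-x\ln x$. The least $k$ for which some $k$-dimensional kernel on $\mathbb R^n$ satisfies $\widehat P(\xi)=O(\|\xi\|^{-\alpha})$ is*

$$\frac{\ln n}{H(1/\alpha)}+O(\ln\ln n).$$

*Proof.* By Stirling's formula, $\ln\binom{k+j}{k}=kH(1/\alpha)+O(\ln k)$ whenever $j=k/\alpha+O(1)$. The lower bound follows from Theorem 4.2 with $D=\lfloor k/\alpha\rfloor+1$.

For the upper bound, take $d=\lfloor(k-2)/\alpha\rfloor$ and $p=2nd$. Then $(k-1)/d-n/p\ge\alpha+1/(2d)$. Condition (6) holds once $kH(1/\alpha)\ge\ln n+C_\alpha\ln k$, where $C_\alpha$ depends only on $\alpha$. Now apply Theorem 6.1. ∎

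We turn to disturbances without Fourier structure. From now on, $k=2d+2$ and $p=2(n+1)k$. Condition (6) is then exactly (2), and $(k-1)/d=2+1/d$.

**Theorem 6.3 (Bounded Disturbance).** *Assume (2), and let $g$ be bounded and continuous. There is a random variable $Y\geq0$ with $\mathbf E\,Y^p\le C\|g\|_\infty^p$ such that, almost surely, the following holds for all $\sigma\ge1$. The relaxation of $g$ under $P_\phi$ is twice continuously differentiable, and for all $\theta$ and $|a|\le2$,*

$$|\partial_\theta^a\,\mathbb E_{\theta,\sigma}(g)|\le Y\,\frac{1+\ln\sigma}{\sigma^{|a|}}\Big(1+\frac{\|\theta\|}{\sigma}\Big)^{1/k}.\tag{9}$$

*Proof.* For $(y,s)\in\mathbb R^n\times[1,2]$, define

$$\mathcal Tu(y,s):=\int_Qu(y+s\phi(t))\,\mathrm dt,\qquad\|F\|_*:=\sup_{y,s}\,(1+\|y\|)^{-1/k}|F(y,s)|.$$

Let $u$ be continuous with $\|u\|_\infty\le1$. Put $u_0=u*\omega$. For $j\ge1$, obtain $u_j$ from $u$ by the Fourier multiplier $\chi(2^{-j}\cdot)-\chi(2^{1-j}\cdot)$. The series $\sum_ju_j$ converges to $u$ pointwise with bounded partial sums, so $\mathcal Tu=\sum_j\mathcal Tu_j$.

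*One frequency band.* Let $j\ge1$, $\lambda=2^j$, and $v=\partial^au_j$ with $|a|\le2$. Then $\|v\|_\infty\le C\lambda^2$ and $\|\nabla v\|_\infty\le C\lambda^3$. Since $2/k=1/(d+1)$, we can fix $\alpha$ with

$$2+2/k<\alpha<2+1/d.$$

Theorem 5.4, applied to $z\mapsto v(y+sz)$, gives $\mathbf E|\mathcal Tv(y,s)|^p\le C\lambda^{(2-\alpha)p}$ for each $(y,s)$.

Take a grid of mesh $\lambda^{-4}$ in $\mathbb R^n\times[1,2]$. Since $p/k>n$, the sum of $(1+\|y\|)^{-p/k}$ over the grid is at most $C\lambda^{4(n+1)}=C\lambda^{2p/k}$. The function $\mathcal Tv$ is Lipschitz with constant $C\lambda^3(1+\|G\|)$. Comparing each point with a nearest grid point gives

$$\big(\mathbf E\|\mathcal Tv\|_*^p\big)^{1/p}\le C\big(\lambda^{2-\alpha+2/k}+\lambda^{-1}\big).$$

*All bands.* These bounds are summable in $j$, and $u_0$ has bounded derivatives. Almost surely, the series $\sum_j\mathcal Tu_j$ therefore converges locally uniformly together with its $y$-derivatives of order at most $2$. By homogeneity,

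$$X(u):=\max_{|a|\le2}\|\partial_y^a\mathcal Tu\|_*\qquad\text{satisfies}\qquad\mathbf E\,X(u)^p\le C\|u\|_\infty^p$$

for every bounded continuous $u$.

*All scales.* Let $g_l=g(2^l\cdot)$ and $Y_0=\sup_{l\ge0}X(g_l)/(1+l)$. Bounding the supremum of the $p$-th powers by their sum gives $\mathbf E\,Y_0^p\le C\|g\|_\infty^p$. If $\sigma=2^ls$ with $s\in[1,2]$, then

$$\mathbb E_{\theta,\sigma}(g)=\mathcal Tg_l(2^{-l}\theta,s).$$

So (9) holds with $Y=CY_0$. ∎

We can now assemble the main result.

*Proof of Theorem 2.4.* (a) Since $n/p<1/d$, Theorem 6.1 gives almost sure Fourier decay with an exponent greater than $2$. By Theorem 3.1, $P_\phi$ is convexifying.

Let $f=r+g$ be boundedly disturbed, and fix a realization of $\phi$ for which Theorem 6.3 holds with $Y<\infty$. The relaxation of $r$ is $m$-strongly convex and has a Lipschitz gradient, whose norm at $\theta=0$ is $O(\sigma)$.

By (9), the Hessian of the relaxation of $g$ is $O(\sigma^{-1}\ln\sigma)$ uniformly on $\|\theta\|\le\sigma^k$. For large $\sigma$, the relaxation of $f$ is thus $m/2$-strongly convex with Lipschitz gradient on this ball.

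For $\|\theta\|\ge\sigma^2$ and large $\sigma$, strong convexity of the relaxation of $r$ and (9) give

$$\langle\nabla_\theta\mathbb E_{\theta,\sigma}(f),\theta\rangle\ge m\|\theta\|^2-O(\sigma)\|\theta\|-O(\sigma^{-1}\ln\sigma)\|\theta\|^2\ge\tfrac m2\|\theta\|^2.$$

The relaxation is therefore coercive, and all its critical points lie in the ball $\|\theta\|<\sigma^2$. It is strongly convex there, so its global minimizer is its only critical point.

(b) Here $k/D<2$. The first claim follows from Theorem 3.1 and Theorem 4.2 with $\alpha=2$. The second follows from Theorem 4.3 with $r(x)=\|x\|^2$.

Finally, $H(1/2)=1/\kappa$. The binomial coefficients in (a) and (b) thus both have logarithm $k/\kappa+O(\ln k)$, which gives the stated threshold. ∎

The figures for $n=10^9$ follow from $\binom{64}{20}>1.9\cdot10^{16}$ in (a), with $d=21$, and from $\binom{34}{11}<3\cdot10^8$ in (b).

One might expect a thin kernel to require a much larger scale than the Gaussian, for which $K=2/e$. If the surface may have several pieces, this loss can be avoided for cosine objectives.

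**Corollary 6.4 (Gaussian Scale).** *Assume (2), and let $\eta>0$. There is a compactly supported $k$-dimensional kernel with mean zero, identity covariance, and $K(P)\le2/e+\eta$.*

*Proof.* Fix a realization of $P_\phi$ with decay exponent greater than $2$. Center it and shrink it to a kernel $P_1$ with covariance $\Sigma\preceq\varepsilon I$. Choose $R$ so that $\|\xi\|^2|\widehat P_1(\xi)|\le\varepsilon$ for $\|\xi\|\ge R$.

By the central limit theorem for random sign vectors, there is a finitely supported centered kernel $P_2$ with covariance $I-\Sigma$ whose Fourier transform is within $\varepsilon/R^2$ of that of $\mathcal N(0,I-\Sigma)$ on $\|\xi\|\le R$. The convolution $P_1*P_2$ is a finite mixture of translates of $P_1$. It is $k$-dimensional, as the pieces can be parameterized by disjoint cubes. Moreover,

$$K(P_1*P_2)\le\frac{2}{e(1-\varepsilon)}+\varepsilon.$$

Take $\varepsilon$ small. ∎

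## 7 Conclusion

The convexity that a relaxation imposes does not require a density, or anything close to full dimension. For cosine disturbances, the threshold dimension is $4$ for general sets and $\kappa\ln n+O(\ln\ln n)$ for smooth surfaces. The second threshold also governs arbitrary bounded continuous disturbances. Above it, a surface drawn without knowledge of the objective leaves a single critical point. Below it, there is an objective that no smooth surface makes convex.

**Future Work.** Our results concern the structure of the relaxation and the dimension of the integral, and do not bound running times. We have not tracked the dependence on $n$ of the constants in Section 5, or the number of pieces in Corollary 6.4. Doing so is the next step toward a competitive quadrature method. It also remains to determine the term of order $\ln\ln n$ and to treat unbounded disturbances.
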